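\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\real}[1]{{\rm R}(#1)}

\title{De Rham compatible neural network FEM\\ with the minimal number of discontinuous neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The N\'ed\'elec, Raviart--Thomas and piecewise constant finite element spaces on a simplicial mesh with $N$ elements can be emulated exactly by neural networks with ReLU and binary step (BiSU) activations. The known constructions use, in general, a number of BiSU neurons proportional to $N$. We determine the least possible number for every regular simplicial mesh in every dimension $d\ge2$. It is $\lceil\log_2\fs\rceil$, where $\fs$ is the largest number of elements at a vertex, and it is attained with depth $7$ and size $O(N)$. On shape regular meshes the finite element convergence rates are therefore achieved with a bounded number of discontinuous neurons. For arbitrary tetrahedral meshes of a fixed polyhedron, the minimal number of BiSU neurons can also be combined with bounded depth and only $O(N^{1/2+\eps})$ neurons in total. The exponent $1/2$ is optimal.
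\end{abstract}

\tableofcontents

\section{Introduction}

Neural networks (NNs) are now widely used as trial functions for partial differential equations, for instance in deep Ritz and least squares methods \cite{EY,OPS}. In electromagnetism the trial functions should respect the de Rham complex. Longo, Opschoor, Disch, Schwab and Zech \cite{LODSZ} achieved this by emulating exactly the lowest order finite element (FE) spaces of that complex.

All of these spaces but the first contain discontinuous functions. Their emulation thus needs a discontinuous activation, and \cite{LODSZ} adds the binary step unit (BiSU) to the rectified linear unit (ReLU). BiSU neurons transmit no gradient, and they are the only feature that distinguishes these networks from ordinary ReLU networks. We ask how many of them are needed, and give the exact answer for every mesh.

\subsection{Previous work}

Let $N$ denote the number of elements. ReLU emulations of continuous, piecewise linear (CPwL) finite elements go back to \cite{HLXZ}. The main result of \cite[Proposition 5.1 and Theorem 5.5]{LODSZ} covers the whole discrete de Rham complex on arbitrary regular simplicial meshes, with depth at most $5$ and size $O(N)$. It uses at least $(d+2)N$ BiSU neurons. For the CPwL space, BiSU neurons can be avoided \cite[Proposition 5.7]{LODSZ}.

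Later work has mainly concerned depth and polynomial degree. Lagrange elements of any order are treated in \cite{HeXu}, and planar CPwL functions with nonconvex pieces in \cite{Zan}. Two hidden ReLU layers suffice for all CPwL functions \cite{BHRSY,Zim}. Hu, Jin and Xu \cite{HJX} emulate discontinuous elements of any degree with two hidden layers and size $O(N)$. Their first layer has two step neurons for each hyperplane spanned by a face of the mesh. Optimal depths for piecewise polynomials are classified in \cite{HuXu}. The bounds on the number of neurons in these FE emulations are at least linear in $N$.

Writing a discontinuous function as a continuous function of $x$ and a subdomain label is the idea behind the networks of Hu, Lin and Lai \cite{HLL}; see also \cite{KZ}. In \cite{HLL} the label is supplied as an input. Here the network computes it, and labels are reused throughout the mesh.

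\subsection{Contributions}

Let $\fs$ be the largest number of elements that share a vertex, and put
\[
 \fb:=\lceil\log_2\fs\rceil .
\]
Our main results, Theorems \ref{thm:main} and \ref{thm:lower}, state that \emph{exactly $\fb$ BiSU neurons are necessary and sufficient} for each discontinuous space of the discrete de Rham complex. This holds for every regular simplicial mesh in every dimension $d\ge2$, with bounded depth and size $O(N)$. For example, the Kuhn triangulation of a cube has $\fs=24$, so five BiSU neurons suffice however fine the mesh is, and four do not. Networks with two hidden layers cannot achieve this: they need at least $N-1$ BiSU neurons when no two interior faces are coplanar.

Theorem \ref{thm:few} also reduces the total number of neurons, to the optimal exponent, on arbitrary tetrahedral meshes of a fixed polyhedron. For the discontinuous spaces the bounds compare as follows.
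\begin{center}
\begin{tabular}{l|cccc}
 & depth & size & neurons & BiSU neurons\\ \hline
\cite{LODSZ} & $\le5$ & $O(N)$ & $O(N)$ & $O(N)$\\
\cite{HJX} & $3$ & $O(N)$ & $O(N)$ & $O(N)$\\
Theorem \ref{thm:main} & $7$ & $O(N)$ & $O(N)$ & $\fb$\\
Theorem \ref{thm:main} & $5$ & $O((1+\fb)N)$ & $O(N)$ & $\fb$\\
Theorem \ref{thm:few}, $d=3$ & $O_\eps(1)$ & $O_\eps(N^{1+\eps})$ & $O_\eps(N^{1/2+\eps})$ & $\fb$
\end{tabular}
\end{center}
The main new tool is Theorem \ref{thm:colour}. After a number of barycentric subdivisions that depends only on $d$, any mesh can be coloured with $\fs$ colours so that equally coloured parts of different elements never touch.

\subsection{Layout}

Section \ref{sec:nn} fixes the NN terminology. Section \ref{sec:colour} proves the colouring theorem. Section \ref{sec:cpwl} constructs ReLU NNs with few neurons, and is used only for Theorem \ref{thm:few}. The main results are in Section \ref{sec:main}, and Section \ref{sec:ext} discusses extensions and limitations. Technical proofs are in Appendix \ref{sec:proofs}.

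\subsection{Notation and Finite Element spaces}

\subsubsection{Meshes}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded, connected polytopal domain. A \emph{mesh} $\cT$ is a finite family of disjoint open $d$-simplices whose closures have union $\overline\Omega$ and meet only in common subsimplices. Shape regularity is not assumed. \emph{Faces} are subsimplices of dimension $d-1$, and a face is \emph{interior} if it belongs to two elements. We write $N=|\cT|$, so that $\fs\le N$. The hat function of a vertex $p$ is $\theta_p\in C(\overline\Omega)$. The barycentric coordinates of a simplex $T$, as affine functions on $\R^d$, are $\lambda_{T,p}$. Unless stated otherwise, constants $C$ depend only on $d$.

\subsubsection{The discrete de Rham complex}
For $0\le k\le d$, let $W^k(\cT)$ be the span of the Whitney forms
\[
 \varphi_\tau=\sum_{i=0}^k(-1)^i\theta_{p_i}\,d\theta_{p_0}\wedge\dots\wedge\widehat{d\theta_{p_i}}\wedge\dots\wedge d\theta_{p_k},
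\]
where $\tau=[p_0,\dots,p_k]$ runs through the $k$-subsimplices of $\cT$; see \cite{AFW}. We regard $k$-forms as functions with $\binom dk$ components. With the usual identifications, $W^0$ is the CPwL space, $W^1$ the N\'ed\'elec space, $W^{d-1}$ the Raviart--Thomas space, and $W^d$ the space of piecewise constants. Each $\varphi_\tau$ is affine on every element, and vanishes on the elements of which $\tau$ is not a subsimplex.

\section{Neural networks}\label{sec:nn}

\subsection{Feedforward NNs}
We use the model of \cite{LODSZ}. A NN $\Phi$ of \emph{depth} $L(\Phi)=L$ consists of $L$ affine maps. After each of the first $L-1$ maps, every coordinate (\emph{neuron}) is passed through its own activation, which is either the ReLU $\rho(t)=\max\{0,t\}$ or the BiSU $\sigma(t)=\mathbf 1_{\{t>0\}}$. The resulting function is $\real\Phi$. The \emph{size} $M(\Phi)$ is the number of nonzero weights and biases. We write $U(\Phi)$ for the number of neurons and $B(\Phi)$ for the number of BiSU neurons. A \emph{ReLU NN} has $B(\Phi)=0$.

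\subsection{Operations on NNs}
We use parallelization and sparse concatenation \cite[Section 2.2]{LODSZ} without comment. A real number can be carried through a layer by two neurons, since $t=\rho(t)-\rho(-t)$.

The \emph{homogenization} $\widehat\Phi$ of a ReLU NN $\Phi$ has an additional input $t\ge0$, which is carried through all layers, and each bias $b$ is replaced by $bt$. This adds at most $L(\Phi)$ neurons and weights. As $\rho$ is positively homogeneous,
\begin{equation}\label{eq:hom}
 \real{\widehat\Phi}(tx,t)=t\,\real\Phi(x)\qquad\text{for all }x\text{ and all }t\ge0 .
\end{equation}

\subsection{Expression of specific functions}

\begin{lemma}[{\cite[Theorem 1]{BHRSY}}]\label{lem:two}
Every CPwL function $\R^n\to\R$ with finitely many pieces is realized by a ReLU NN of depth $3$.
\end{lemma}

For given $d$ we apply this lemma to finitely many fixed functions only, so no size estimate is needed. The next lemma is a variant of the known device of fitting $\nu$ data with $O(\sqrt\nu)$ neurons, see e.g.\ \cite{SYZ}. Its proof is in the appendix.

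\begin{lemma}[Lookup]\label{lem:lookup}
Let $Z\subset\R$ be a set of $\nu$ keys, let $A_\kappa:\R^a\to\R^{a'}$ be affine for $\kappa\in Z$, and let $D\subset\R^a$ be bounded. There is a ReLU NN with $L\le C$, $U\le C\sqrt\nu$ and $M\le C\nu$ which maps $(\kappa,x)$ to $A_\kappa(x)$ for all $\kappa\in Z$ and $x\in D$. Here $C$ depends only on $a$ and $a'$.
\end{lemma}

\section{Separating colourings of simplicial meshes}\label{sec:colour}

If a mesh $\cT'$ refines $\cT$, the \emph{parent} of $S\in\cT'$ is the element of $\cT$ that contains $S$.

\begin{definition}
A colouring of the elements of $\cT'$ is \emph{separating} if any two elements with the same colour and different parents have disjoint closures.
\end{definition}

A vertex of $\cT$ with $\fs$ elements shows that at least $\fs$ colours are needed. There is no other obstruction.

\begin{theorem}\label{thm:colour}
For every $d$ there is $r=r(d)$ such that, for every mesh $\cT$ in $\R^d$, the $r$-th barycentric subdivision of $\cT$ has a separating colouring with $\fs$ colours.
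\end{theorem}

We first construct a colouring that varies continuously. For finite sets $I$ of rows and $P$ of columns, let
\[
 X(I,P):=\{u\in[0,1]^{I\times P}:\ \text{each row contains a }1,\ \text{each column has at most one nonzero entry}\},
\]
with the maximum norm. Rows will be elements and columns will be colours. An element may hold several colours at a point, but no colour is held by two elements.

After normalizing its rows, $X(I,P)$ is a deleted product of a simplex. It is $(|P|-|I|-1)$-connected by a result of B\'ar\'any, Shlosman and Sz\H{u}cs \cite{BSS}. We need a quantitative version that is uniform in the number of rows. It is proved in the appendix.

\begin{lemma}[Lipschitz extension]\label{lem:ext}
Let $m,K\ge1$ and let $\Delta$ be the standard closed $m$-simplex. Suppose that $a:=|P|-|I|$ satisfies $a\ge m$ and $|I|\le Ka$. Then every $K$-Lipschitz map $\partial\Delta\to X(I,P)$ extends to a map $\Delta\to X(I,P)$ whose Lipschitz constant is bounded in terms of $m$ and $K$ alone.
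\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:colour}]
Let $P=\{0,\dots,\fs-1\}$.

\textbf{Step 1: the complex of stars.}
The \emph{star} of a subsimplex $\tau$ is the set $\{T\in\cT:\tau\subset\overline T\}$. Let $\cY$ be the simplicial complex whose vertices are the distinct stars, and whose simplices are the chains of stars under inclusion. An element of $\cT$ belongs to fewer than $2^{d+1}$ stars, so $\dim\cY\le C$. For a simplex $\Delta$ of $\cY$, let $I(\Delta)$ be its smallest star and put $a(\Delta):=\fs-|I(\Delta)|$. Stars have at most $\fs$ members, and the inclusions in a chain are strict. Hence
\begin{equation}\label{eq:slack}
 a(\Delta)\ge\dim\Delta .
\end{equation}
If $\Delta'\subset\Delta$, then $I(\Delta')\supset I(\Delta)$ and $a(\Delta')\le a(\Delta)$.

\textbf{Step 2: colours at the vertices of $\cY$.}
Give each edge $e=\{A,A'\}$ of $\cY$ the weight $a(e)=\fs-|A\cap A'|$, and take a minimum spanning forest. Proceeding outwards from a root of each tree, choose injections $c_A:A\to P$ such that neighbours in the forest agree on their intersection. We claim that for \emph{every} edge $e=\{A,A'\}$ of $\cY$,
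\begin{equation}\label{eq:differ}
 |\{T\in A\cap A':c_A(T)\ne c_{A'}(T)\}|\le2^{d+1}a(e).
\end{equation}
Let $A=A_0,\dots,A_j=A'$ be the path in the forest. By minimality, its edges have weight at most $a(e)$, so $|A_{i-1}\setminus A_i|\le a(e)$ for all $i$. An element $T$ counted in \eqref{eq:differ} cannot belong to all $A_i$. The first $i$ with $T\notin A_i$ is less than $2^{d+1}$, because $T$ lies in the $i$ distinct stars $A_0,\dots,A_{i-1}$. Since $T\in A_{i-1}\setminus A_i$, the claim follows.

\textbf{Step 3: extension over $\cY$.}
Call $T\in I(\Delta)$ \emph{steady} on $\Delta$ if $c_A(T)$ is the same for all vertices $A$ of $\Delta$. By \eqref{eq:differ}, at most $Ca(\Delta)$ members of $I(\Delta)$ are not steady. By induction on $\dim\Delta$ we construct maps $u^\Delta:\Delta\to X(I(\Delta),P)$, $C$-Lipschitz in barycentric coordinates, with two properties:
\begin{enumerate}
\item[(a)] On each subsimplex $\Delta'\subset\Delta$, the matrix $u^\Delta$ consists of the rows $I(\Delta)$ of $u^{\Delta'}$.
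\item[(b)] The row of a steady element is constant, and equals the unit vector of its colour.
\end{enumerate}
At vertices, (b) defines the map. Let $\dim\Delta\ge1$. Then (a) defines a $C$-Lipschitz map on $\partial\Delta$, and it satisfies (b). Delete the steady rows and the columns they occupy. The other rows vanish in those columns. At most $Ca(\Delta)$ rows remain, and the number of columns still exceeds the number of rows by $a(\Delta)$. By \eqref{eq:slack}, Lemma \ref{lem:ext} applies. We extend the map and restore the deleted rows and columns. The induction has at most $\dim\cY\le C$ stages, so all Lipschitz constants depend only on $d$.

\textbf{Step 4: return to the mesh.}
Sending the barycentre of each subsimplex to its star defines a simplicial map $\phi$ from the first barycentric subdivision of $\cT$ to $\cY$. For $x\in\overline\Omega$, put $w(x):=u^\Delta(\phi(x))$, where $\Delta$ is the smallest simplex containing $\phi(x)$. If $x\in\overline T$, then all vertices of $\Delta$ contain $T$, so $w(x)$ has a row $w_T(x)$.

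By (a), $w_T$ is $C$-Lipschitz in barycentric coordinates on each closed simplex of the first subdivision of $T$. Hence, for some $r=r(d)$, it varies by less than $1$ on the closure of each element $S\subset T$ of the $r$-th subdivision. Give $S$ a colour $c$ for which $w_{T,c}=1$ at the barycentre of $S$. Then $w_{T,c}>0$ on $\overline S$. If two elements of colour $c$ with different parents had a common closure point $x$, column $c$ of $w(x)$ would have two nonzero entries. This is impossible.
\end{proof}

\section{ReLU NN emulation of CPwL functions with few neurons}\label{sec:cpwl}

In this section $d=3$, and $\cS$ is a mesh with $n$ elements of a convex polyhedral domain $Q$. Vertices, subsimplices and elements are identified with numbers. Fix an integer $q\ge2$ and put $\ell:=1+\log_qn$. We call a NN \emph{small} if, with $C$ independent of $\cS$ and $q$,
\begin{equation}\label{eq:small}
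 L\le C\ell^3,\qquad U\le Cq^{5/2}\ell^{7/2}\sqrt{n\log(2n)},\qquad M\le Cq^3\ell^4n\log(2n).
\end{equation}
A combination of boundedly many small NNs, fixed NNs and lookups with $O(n)$ keys is small. Replacing $n$ by $Cn$ changes only the constants.

\subsection{Point location}

\begin{proposition}\label{prop:locate}
There is a finite union of planes $H$, containing all faces of $\cS$, with the following property. For every $\eta>0$ there is a small ReLU NN which maps each $x\in Q$ with $\operatorname{dist}(x,H)\ge\eta$ to the element containing $x$. The constants in \eqref{eq:small} do not depend on $\eta$.
\end{proposition}

Point location in a convex spatial cell complex, in polylogarithmic time and nearly linear space, is due to Preparata and Tamassia \cite{PT}. The appendix gives a self-contained variant and its simulation by a NN.

A continuous network must fail near $H$. We repair this with a median of shifted copies, an idea used for approximation in \cite{LSYZ}, and with a rescaling that makes the result exact. Let $Y_i(\gamma)$ be the set of points of $\overline Q$ at which at least $i$ hat functions of $\cS$ are at least $\gamma$.

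\begin{lemma}\label{lem:vote}
Let $1\le i\le4$ and $\gamma>0$. There are seven small ReLU NNs such that, for each $x\in Y_i(\gamma)$, at least four of them return a subsimplex with $i$ vertices whose hat functions are all positive at $x$.
\end{lemma}

\begin{proof}
Take $H$ from Proposition \ref{prop:locate}, applied to the barycentric subdivision of $\cS$. For $a_1,\dots,a_7\in Q$ put $y_j(x):=(1-\delta)x+\delta a_j\in Q$. Here $\delta>0$ is so small that $|\theta_p(y_j(x))-\theta_p(x)|<\gamma/2$ for all $p$, all $x\in\overline Q$ and all choices of $a_j$.

Any four normals in $\R^3$ are linearly dependent. So if, for some $x$, four of the points $y_j(x)$ lie in prescribed planes of $H$, then $(a_1,\dots,a_7)$ satisfies a nontrivial affine equation that does not involve $x$. Choose the $a_j$ to avoid these finitely many equations. Then the fourth smallest of the numbers $\operatorname{dist}(y_j(x),H)$ is positive on $\overline Q$. By compactness it is at least some $\eta>0$.

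Thus at least four of the points $y_j(x)$ are located correctly. The element of the barycentric subdivision containing $y_j(x)$ determines the $i$ largest hat functions at $y_j(x)$, and a lookup returns their subsimplex. These functions exceed $\gamma/2$ at $y_j(x)$, so they are positive at $x$.
\end{proof}

\subsection{Exact evaluation}

\begin{proposition}\label{prop:cpwl}
Every $v\in W^0(\cS)$ is realized on all of $\overline Q$ by a small ReLU NN.
\end{proposition}

\begin{proof}
We show for $i=4,3,2,1$ that for every $\gamma>0$ some small ReLU NN equals $v$ on $Y_i(\gamma)$. This suffices, since $Y_1(1/4)=\overline Q$.

The median of seven numbers is a fixed CPwL function, and it equals any value that occurs four times. By Lemma \ref{lem:vote}, it is therefore enough to compute $v(x)$ from $x$ and a subsimplex $\tau$ with $i$ vertices whose hat functions are positive at $x$. Let $T\in\cS$ satisfy $x\in\overline T$. Then $\tau$ is a subsimplex of $T$. If $i=4$, then $\tau=T$ and one lookup gives $v(x)$.

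Let $i<4$. Denote by $m_\tau$ the barycentre of $\tau$, by $\pi_\tau$ the orthogonal projection onto its affine hull, and by $v_\tau$ the affine extension of $v|_\tau$ to that hull. Put $\xi:=x-\pi_\tau x$ and $t:=|\xi|_1$. With $p$ running through the vertices of $T$ that are not vertices of $\tau$, we have
\[
 \nabla\lambda_{T,p}\cdot\xi=\lambda_{T,p}(x)\ge0,\qquad \xi=\sum_p\lambda_{T,p}(x)(p-\pi_\tau p).
\]
Hence $t\le D\max_p\lambda_{T,p}(x)$ with $D:=6\operatorname{diam}Q$.

Fix $\delta>0$ such that $\delta|\nabla\lambda|_\infty\le1/8$ for all barycentric coordinates $\lambda$ of elements of $\cS$. If $t>0$, consider $y:=m_\tau+\delta\xi/t$. Its barycentric coordinates in $T$ are at least $1/8$ at the vertices of $\tau$. The others are nonnegative, and one of them is at least $\delta/D$. Thus $y\in\overline T\cap Y_{i+1}(\gamma')$ with $\gamma':=\min\{1/8,\delta/D\}$.

Let $\Psi$ be the NN for $Y_{i+1}(\gamma')$. As $v$ is affine on $\overline T$, we have $v(x)-v_\tau(\pi_\tau x)=t\,(v(y)-v(m_\tau))/\delta$. By \eqref{eq:hom},
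\[
 v(x)=v_\tau(\pi_\tau x)+\frac1\delta\Big(\real{\widehat\Psi}(tm_\tau+\delta\xi,\,t)-t\,v(m_\tau)\Big).
\]
This also holds for $t=0$. The right-hand side needs $\widehat\Psi$ and the two lookups $(\tau,x)\mapsto(\xi,v_\tau(\pi_\tau x))$ and $(\tau,t)\mapsto(tm_\tau,t\,v(m_\tau))$.
\end{proof}

Nonconvex domains are handled by the following lemma, proved in the appendix.

\begin{lemma}\label{lem:fill}
For every polyhedral domain $\Omega\subset\R^3$ there are a convex polyhedral domain $Q\supset\Omega$ and a constant $C_\Omega$ with the following property. Each mesh of $\Omega$ with $N$ elements has a refinement that is part of a mesh of $Q$ with at most $C_\Omega N$ elements. For convex $\Omega$ one can take $C_\Omega=1$.
\end{lemma}

\section{NN emulation of the FE spaces. Optimality and approximation rates}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $\cT$ be any mesh of $\Omega\subset\R^d$, and let $0\le k\le d$. For every $v\in W^k(\cT)$ there is a NN $\Phi^v$ with $\real{\Phi^v}=v$ a.e.\ in $\Omega$ and
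\[
 B(\Phi^v)=\lceil\log_2\fs\rceil,\qquad L(\Phi^v)=7,\qquad M(\Phi^v)\le CN,
\]
where $C$ depends only on $d$. The hidden layers depend only on $\cT$, and the output layer depends linearly on $v$. With another output layer and the same bounds, the network emulates all shape functions $\varphi_\tau$ in parallel.

All of this also holds with $L=5$ and $M\le C(1+\fb)N$.
\end{theorem}

\begin{proof}
Take the coloured subdivision from Theorem \ref{thm:colour}. Consider the pairs $(T,c)$ for which some element of it has parent $T$ and colour $c$. There are at most $CN$ pairs. For each of them put
\[
 g_{T,c}:=\max_S\ \min_p\lambda_{S,p},
\]
where $S$ runs through the at most $C$ elements with parent $T$ and colour $c$. This function is positive exactly on these elements, and nonnegative exactly on their closures. By the separation property and compactness, there is $\gamma>0$ such that almost every $x\in\Omega$ has a pair $(T,c)$ with
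\begin{equation}\label{eq:key}
 x\in T,\qquad g_{T',c'}(x)>0\iff(T',c')=(T,c),\qquad g_{T',c}(x)\le-\gamma\quad\text{for }T'\ne T .
\end{equation}

Write $c_1,\dots,c_\fb$ for the binary digits of a colour $c$. The BiSU neurons are
\begin{equation}\label{eq:bits}
 \beta_i:=\sigma\Big(\sum_{(T,c):\,c_i=1}\rho(g_{T,c})\Big),\qquad i=1,\dots,\fb .
\end{equation}
By \eqref{eq:key}, they return the digits of the colour at $x$. Consequently
\begin{equation}\label{eq:hamming}
 E_c:=\sum_{i:\,c_i=0}\beta_i+\sum_{i:\,c_i=1}(1-\beta_i)
\end{equation}
vanishes for that colour, and is at least $1$ for all other colours. Choose $K$ such that $K\min\{1,\gamma\}\ge\lambda_{T,p}$ on $\overline\Omega$ for all $T\in\cT$ and all vertices $p$ of $T$. Then
\begin{equation}\label{eq:gate}
 \lambda_{T,p}\mathbf 1_T=\sum_c\rho\big(\lambda_{T,p}-K\rho(-g_{T,c})-KE_c\big)\qquad\text{a.e.\ in }\Omega .
\end{equation}
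Indeed, both subtracted terms vanish for the pair that belongs to $x$. For every other pair, one of them is at least $K\min\{1,\gamma\}$.

Each $v\in W^k(\cT)$ equals $\sum_{T,p}v|_T(p)\,\lambda_{T,p}\mathbf 1_T$ a.e., which is linear in $v$. The same formula applies to the shape functions, at most $C$ of which are nonzero on any element. In both cases, each summand of \eqref{eq:gate} feeds at most $C$ outputs.

\emph{Depth $5$.} Each function $\rho(\pm g_{T,c})$ is an affine map followed by one of finitely many fixed CPwL functions. By Lemma \ref{lem:two}, all of them can be read off from two hidden layers of total size $CN$. The third layer contains the neurons \eqref{eq:bits}, and carries the values $\rho(-g_{T,c})$. The input $x$ is carried through these three layers. The fourth layer contains the summands of \eqref{eq:gate}, and the fifth is the output. Connecting the pairs to and from the $\beta_i$ takes at most $C\fb N$ weights. Everything else takes at most $CN$.

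\emph{Depth $7$.} Split the digit positions into two halves. Together, the two halves have at most $4\sqrt\fs$ digit patterns. Before the BiSU layer, insert a layer which, for each half and each pattern, sums $\rho(g_{T,c})$ over the pairs having this pattern. Each sum in \eqref{eq:bits} is a sum of such values. After the BiSU layer, insert a layer which, for each half and each pattern, computes the corresponding part of \eqref{eq:hamming}. Each $E_c$ is a sum of two such values. The new values are nonnegative, so the ReLU leaves them unchanged. Now each pair needs at most $C$ weights, and the BiSU neurons need at most $C\fb\sqrt\fs\le C\fs\le CN$.
\end{proof}

The next theorem gives the matching lower bound. It applies to almost every single function, so it allows the whole network to depend on $v$.

\begin{theorem}\label{thm:lower}
Let $\cT$ be any mesh and $0\le k\le d$. For Lebesgue almost every $v\in W^k(\cT)$, every NN $\Phi$ with $\real\Phi=v$ a.e.\ in $\Omega$ has the following properties.
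\begin{enumerate}
\item[(i)] If $k\ge1$, then $B(\Phi)\ge\lceil\log_2\fs\rceil$.
\item[(ii)] If $k\ge1$, $L(\Phi)\le3$, and no two interior faces lie in a common hyperplane, then $B(\Phi)\ge N-1$.
\item[(iii)] $M(\Phi)\ge\dim W^k(\cT)$ and $U(\Phi)\ge(\dim W^k(\cT))^{1/2}-C$.
\end{enumerate}
Items (i) and (ii) remain true if the ReLU is replaced by arbitrary continuous activations.
\end{theorem}

\begin{proof}
(i) Let $p$ be a vertex of $\fs$ elements, and let $T\ne T'$ be two of them. Choose a $k$-subsimplex $\tau=[p,p_1,\dots,p_k]$ of $T$ such that $p_1$ is not a vertex of $T'$. Then $\varphi_\tau$ vanishes on $T'$, while its limit at $p$ from $T$ is $d\lambda_{T,p_1}\wedge\dots\wedge d\lambda_{T,p_k}\ne0$. So, for $v$ outside finitely many proper subspaces, the $\fs$ limits $v|_T(p)$ are distinct.

Freezing the outputs of the BiSU neurons at a pattern $\beta\in\{0,1\}^{B(\Phi)}$ gives a continuous function $F_\beta$. At every point, $\real\Phi$ agrees with some $F_\beta$. In each element $T$ at $p$ there is thus a sequence tending to $p$ along which $v=F_\beta$, for one fixed $\beta$. Hence $v|_T(p)=F_\beta(p)$, and $2^{B(\Phi)}\ge\fs$.

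(ii) Let $B_1$ and $B_2$ count the BiSU neurons in the first and second hidden layers. Then $\real\Phi=F+\sum_{i=1}^{B_2}w_i\chi_i$. Here the $w_i$ are constant, the $\chi_i$ take values in $\{0,1\}$, and $F$ is continuous outside at most $B_1$ hyperplanes. On an interior face not contained in these hyperplanes, the jump of $v$ therefore lies a.e.\ in the finite set
\[
 \Big\{\sum_ie_iw_i:\ e_i\in\{-1,0,1\}\Big\}.
\]
Choose $N-1$ interior faces that form a spanning tree of the adjacency graph of $\cT$. At most $B_1$ of them lie in the hyperplanes.

Let $k<d$. For an interior face $f$ of $T$, take a $k$-subsimplex $\tau$ of $T$ that has the vertex opposite to $f$. The jump of $\varphi_\tau$ across $f$ is nonzero at the common vertices of $f$ and $\tau$, and zero at the other $d-k$ vertices of $f$. So for almost every $v$ the jump is a nonconstant affine function on every interior face. This forces $B_1\ge N-1$.

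Let $k=d$. For almost every $v$, the $N-1$ jumps along the tree are linearly independent over $\mathbb Q$. At least $N-1-B_1$ of them lie in the rational span of the $w_i$. Hence $B_1+B_2\ge N-1$.

(iii) Fix an architecture with $M<\dim W^k$ positions for nonzero parameters. Consider the set of pairs consisting of a parameter vector and a $v\in W^k$ with $\real\Phi=v$ a.e. This set is semialgebraic, since a semialgebraic set is null exactly when it has empty interior. It is the graph of a map defined on a subset of $\R^M$. Semialgebraic maps do not increase dimension \cite[Theorem 2.8.8]{BCR}, so the image is null in $W^k$. There are countably many architectures, which proves the first bound. The second follows from $M\le(U+d+1)\big(U+\binom dk\big)$.
\end{proof}

In three dimensions, (i) can be attained and (iii) nearly attained by the same network.

\begin{theorem}\label{thm:few}
Let $\cT$ be any mesh of a polyhedral domain $\Omega\subset\R^3$, and let $v\in W^k(\cT)$. For every $\eps\in(0,1)$ there is a NN $\Phi$ with $\real\Phi=v$ a.e.\ in $\Omega$ and
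\[
 B(\Phi)=\begin{cases}0,&k=0,\\ \lceil\log_2\fs\rceil,&k\ge1,\end{cases}\qquad
 L(\Phi)\le C,\qquad U(\Phi)\le CN^{1/2+\eps},\qquad M(\Phi)\le CN^{1+\eps},
\]
where $C=C(\Omega,\eps)$. Alternatively, with the same $B(\Phi)$ and with $C=C(\Omega)$,
\[
 L(\Phi)\le C\log^3(2N),\qquad U(\Phi)\le C\sqrt N\log^4(2N),\qquad M(\Phi)\le CN\log^5(2N).
\]
For $k=0$ the equality $\real\Phi=v$ holds on all of $\overline\Omega$. The constants are uniform over convex domains.
\end{theorem}

\begin{proof}
We construct a small NN with $n\le C(\Omega)N$. The two sets of bounds then follow from \eqref{eq:small} with $q=1+\lceil N^{\eps/4}\rceil$ and with $q=2$.

For $k=0$, apply Lemma \ref{lem:fill}, extend $v$ by the value zero at the vertices outside $\overline\Omega$, and use Proposition \ref{prop:cpwl}.

Let $k\ge1$, and let $\cT'$ be the subdivision from Theorem \ref{thm:colour}, with colours $c(S)$. The functions
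\[
 w:=\sum_{S\in\cT'}\rho\big(\min_p\lambda_{S,p}\big),\qquad z:=\sum_{S\in\cT'}c(S)\,\rho\big(\min_p\lambda_{S,p}\big)
\]
are CPwL on the barycentric subdivision of $\cT'$. By the case $k=0$, they are realized by small ReLU NNs. On an element of colour $c$ we have $w>0$ and $z=cw$. By \eqref{eq:hom}, the homogenization of the lookup $c\mapsto c_i$ maps $(z,w)$ to $c_iw$, and one BiSU neuron then gives the digit $c_i$. These $\fb$ lookups have $O(\fb\sqrt N)$ neurons and size $O(\fb N)$ in total. This is within \eqref{eq:small}, because $\log(2n)\le Cq\ell$. Thus the colour $c$ at $x$ is computed with exactly $\fb$ BiSU neurons.

Now apply Lemma \ref{lem:fill} to $\cT'$, which gives a mesh $\cS$ of $Q$. Its elements in $\overline\Omega$ inherit a colour and a parent in $\cT$. Two of them with a common vertex $p$ and the same colour $c$ have the same parent $T(p,c)$, by the separation property. At most $4|\cS|$ pairs $(p,c)$ occur. So one lookup, with keys $\fs p+c$, evaluates at $x$ the affine function $v|_{T(p,c)}$.

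Apply this lookup to each of the seven outputs of Lemma \ref{lem:vote} for $i=1$ and $\gamma=1/4$. For almost every $x\in\Omega$, at least four outputs are vertices of the element of $\cS$ containing $x$, and for these the lookup returns $v(x)$. The componentwise median is therefore $v(x)$.
\end{proof}

For $d=3$ and $k\ge1$ we have $\dim W^k\ge N$. This is clear for $k=2,3$. For $k=1$, the link of a vertex with $j$ edges is a planar complex, so it has at most $2j$ triangles; now sum over the vertices. By Theorem \ref{thm:lower}(iii), the exponent $1/2$ in Theorem \ref{thm:few} is thus optimal for $k\ge1$ on every family of meshes with $N\to\infty$. For $k=0$ it is optimal whenever the number of vertices is proportional to $N$.

\begin{corollary}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a contractible Lipschitz polytope, and let $\{\cT_h\}$ be a uniformly shape regular, quasi-uniform family of meshes. Let $(V,V^\bullet)$ be one of the pairs
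\[
 (H^1,H^2),\qquad (H(\operatorname{curl}),H^1(\operatorname{curl}))\ \text{ with }d=3,\qquad (H(\operatorname{div}),H^1(\operatorname{div})),\qquad (L^2,H^1).
\]
For every $v\in V^\bullet$ and every $h$ there is a NN $\Phi_h$, whose realization lies in the corresponding FE space, such that
\[
 \|v-\real{\Phi_h}\|_V\le Ch\|v\|_{V^\bullet},\qquad L(\Phi_h)=5,\qquad M(\Phi_h)\le Ch^{-d},\qquad B(\Phi_h)\le C,
\]
with $C$ independent of $h$ and $v$. For $d=3$, the same error and the same bound on $B$ are achieved with $L(\Phi_h)\le C_\eps$ and $U(\Phi_h)\le C_\eps h^{-3/2-\eps}$.
\end{corollary}

\begin{proof}
By \cite[Theorem 5.5]{LODSZ}, the FE space contains a function with the stated error. Shape regularity bounds $\fs$, and $N\le Ch^{-d}$. Apply Theorems \ref{thm:main} and \ref{thm:few}.
\end{proof}

\section{Extensions and conclusions}\label{sec:ext}

\subsection{Higher order and Crouzeix--Raviart elements}
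Summing \eqref{eq:gate} over $p$ gives the indicator $\mathbf 1_T$. If the activation $\rho^2$ is also admitted, a product costs four neurons, since $t^2=\rho^2(t)+\rho^2(-t)$ and $4st=(s+t)^2-(s-t)^2$. Hence piecewise polynomials of any fixed degree are emulated a.e.\ with bounded depth, size $O(N)$ and $\fb$ BiSU neurons. The proof of Theorem \ref{thm:lower}(i) applies to every finite dimensional space of piecewise polynomials that contains some $W^k$ with $k\ge1$. So $\fb$ is the exact number for the higher order N\'ed\'elec, Raviart--Thomas and discontinuous spaces too.

The same holds for the Crouzeix--Raviart space, without $\rho^2$. The proof of Theorem \ref{thm:main} only uses that $v$ is affine on each element. For the lower bound, use the shape function of a face of $T$ that is not a face of $T'$. It vanishes on $T'$, and equals $1$ or $1-d$ at each vertex of $T$.

\subsection{Dependence on the dimension}
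Our constant $C(d)$ is very large, whereas the constants in \cite{LODSZ} are polynomial in $d$. At the price of a factor $\fs$ in the size, there is an explicit substitute for Theorem \ref{thm:colour}. Enumerate the elements as $T_1,\dots,T_N$, and put
\[
 \kappa_j:=\frac j{N+1}+\sum_p|\{i<j:p\in\overline{T_i}\}|\,\lambda_{T_j,p},\qquad
 g_{T_j,c}:=\min\Big\{\min_p\lambda_{T_j,p},\ \kappa_j-c,\ c+1-\kappa_j\Big\}
\]
for $0\le c<\fs$. Evaluation at the vertices shows that $0<\kappa_j<\fs$ on $\overline{T_j}$, that $\kappa_j$ is not an integer constant, and that $\kappa_j-\kappa_i>1$ on $\overline{T_i}\cap\overline{T_j}$ for $i<j$. Hence \eqref{eq:key} holds. If the minima are computed by binary trees, the proof of Theorem \ref{thm:main} gives all functions $\lambda_{T,p}\mathbf 1_T$ with $\fb$ BiSU neurons, depth $O(\log d)$ and size $O(d^2\fs N)$, with absolute constants.

\subsection{Conclusions}
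The number of discontinuous neurons needed for a de Rham compatible emulation is determined by the most crowded vertex of the mesh. The number of elements and the topology of the domain play no further role.

As in \cite{LODSZ}, discontinuous functions are matched almost everywhere, and the magnitude of the weights depends on the mesh. Three questions remain open here. The first is whether depth $4$ allows a bounded number of BiSU neurons on shape regular meshes. The second is whether the logarithms in Theorem \ref{thm:few} can be removed. The third is whether that theorem extends to $d\ge4$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section \ref{sec:nn}}

\begin{proof}[Proof of Lemma \ref{lem:lookup}]
After adding dummy keys, assume that $\nu=r^2$ with $r\ge2$. List the keys in increasing order as $\kappa_{11},\dots,\kappa_{1r},\kappa_{21},\dots,\kappa_{rr}$, and let $\gamma$ be the smallest gap. For $|z|\le K$, the function
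\[
 \Gamma(z,e):=\rho(z-Ke/\gamma)-\rho(-z-Ke/\gamma)
\]
equals $z$ if $e=0$, and vanishes if $e\ge\gamma$. We take $K$ large and apply $\Gamma$ componentwise.

Let the input be $(\kappa,x)$ with $\kappa=\kappa_{i_0j_0}$. First compute
\[
 \xi_i:=\Gamma\big((x,1),\ \rho(\kappa_{i1}-\kappa)+\rho(\kappa-\kappa_{ir})\big),\qquad i=1,\dots,r .
\]
Then $\xi_{i_0}=(x,1)$, and the other $\xi_i$ vanish. Let $\tilde A_{ij}$ be the linear map with $\tilde A_{ij}(x,1)=(A_{\kappa_{ij}}(x),\kappa_{ij})$. Next compute
\[
 (y_j,\kappa'_j):=\sum_i\tilde A_{ij}\xi_i=(A_{\kappa_{i_0j}}(x),\kappa_{i_0j}),\qquad j=1,\dots,r .
\]
Finally, $\sum_j\Gamma(y_j,|\kappa-\kappa_j'|)=A_\kappa(x)$. This takes boundedly many layers of $O(r)$ neurons each.
\end{proof}

\subsection{Proofs from Section \ref{sec:colour}}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
In this proof, ``bounded'' means bounded in terms of $m$ and $K$. Every map constructed below has a bounded Lipschitz constant, and every triangulation of $\partial\Delta$ arises from a bounded number of barycentric subdivisions. Its simplices have at most $m$ vertices.

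Call two maps $u,u':\partial\Delta\to X(I,P)$ \emph{compatible} if their entrywise maximum takes values in $X(I,P)$. They are then joined in $X(I,P)$ by the homotopy
\[
 \max\{\min\{1,2-2t\}\,u,\ \min\{1,2t\}\,u'\},\qquad t\in[0,1].
\]
It suffices to join the given map $u$ to a constant map by a bounded number of compatible steps. The extension is then obtained by running the homotopies along the rays from $\partial\Delta$ to a concentric simplex of half the size, on which we take the constant value.

Put $g:=\lfloor a/m\rfloor\ge\max\{1,a/(2m)\}$ and $h:=\lceil2^{-m}g\rceil$. Take a set of $\min\{h,|I|\}$ rows, and a set $J$ of equally many columns. In four compatible steps we will turn these rows into the constant unit vectors of the columns in $J$. We then delete these rows and columns, which does not change $a$, and repeat. Since $|I|\le Ka$, the number $\lceil|I|/h\rceil$ of repetitions is bounded.

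\textbf{Step 1: at each point, make $g$ columns vanish.}
Split $I$ into $n:=\lceil|I|/g\rceil$ classes of at most $g$ rows. The number $n$ is bounded. Triangulate $\partial\Delta$ so that $u$ varies by less than $1$ on each closed simplex. For each vertex $v$ and each row $T$, choose a column $c_v(T)$ in which this row equals $1$ at $v$. That entry is positive on all closed simplices containing $v$.

Order the vertices. For $y\in\partial\Delta$, cut $[0,1]$ into consecutive intervals $D_v(y)$ whose lengths are the barycentric coordinates of $y$. At most $m$ of them have positive length. For a row $T$ in the $i$-th class, put
\[
 u^1_{T,c}(y):=\min\Big\{1,\ mn\sum_{v:\,c_v(T)=c}\big|D_v(y)\cap[\tfrac{i-1}n,\tfrac in]\big|\Big\}.
\]
Each row of $u^1$ contains a $1$, and an entry of $u^1$ is positive only where that of $u$ is. So $u^1$ maps into $X(I,P)$ and is compatible with $u$.

There are at most $m-1$ cut points in $(0,1)$. Each of them adds at most one nonzero entry to each row of one class. Thus $u^1(y)$ has at most $|I|+(m-1)g$ nonzero entries, and at least $a-(m-1)g\ge g$ zero columns.

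\textbf{Step 2: choose spare columns.}
Put $u^2:=\rho(2u^1-1)$ entrywise. This map takes values in $X(I,P)$ and is compatible with $u^1$. Take a triangulation $\cK$ such that $u^1$ varies by less than $1/2$ on each closed simplex. For a simplex $\tau\in\cK$ of any dimension, let $F_\tau$ be the set of zero columns of $u^1$ at the barycentre of $\tau$. Then $|F_\tau|\ge g$, and these columns of $u^2$ vanish on every closed simplex containing $\tau$.

In order of increasing $\dim\tau$, and for one $j\in J$ at a time, choose $f_\tau(j)\in F_\tau$. For every $j'\in J\setminus\{j\}$, we require it to differ from $j'$ and from all values $f_{\tau'}(j')$, $\tau'\subset\tau$, chosen so far. A simplex of $\cK$ has at most $2^m-1$ subsimplices, including itself. So at most $2^m(h-1)<g$ columns are excluded, and the choice is possible.

Let $\psi_\tau$ be the hat function of the barycentre of $\tau$ in the barycentric subdivision of $\cK$, and put
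\[
 z_{j,c}:=\min\Big\{1,\ m\sum_{\tau:\,f_\tau(j)=c}\psi_\tau\Big\}.
\]
The simplices with $\psi_\tau(y)>0$ form a chain with at most $m$ members. Hence $z(y)\in X(J,P)$. Moreover, every nonzero column of $z(y)$ is a zero column of $u^2(y)$.

\textbf{Step 3: empty the columns in $J$.}
Define
\[
 u^3_{T,c}:=0\quad\text{for }c\in J,\qquad u^3_{T,c}:=u^2_{T,c}+\sum_{j\in J}u^2_{T,j}\,z_{j,c}\quad\text{for }c\notin J .
\]
At each point, a column $c\notin J$ is either unchanged, or it was zero and is now a column of $u^2$ times a factor in $[0,1]$.

Every row still contains a $1$. Indeed, suppose that $u^2_{T,j}(y)=1$ with $j\in J$, and take $c$ with $z_{j,c}(y)=1$. Then $c\notin J\setminus\{j\}$ by the choice of the $f_\tau(j)$. Also $c\ne j$, since column $j$ of $u^2(y)$ is nonzero. Hence $u^3_{T,c}(y)=1$. So $u^3$ maps into $X(I,P)$ and is compatible with $u^2$.

\textbf{Step 4: occupy the columns in $J$.}
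These columns of $u^3$ vanish identically. Replacing the selected rows by the unit vectors of these columns therefore gives a map into $X(I,P)$ that is compatible with $u^3$.
\end{proof}

\subsection{Proofs from Section \ref{sec:cpwl}}

The search structure below combines standard ideas: the sweep of \cite{PT}, monotone chains \cite{EGS}, centroid search as in \cite{GT}, and recursion over the sweep parameter as in \cite{Epp}. We also use the following classical fact \cite[Section 6.2.3]{Knuth}, \cite{ST}. Lists of length at most $n$ can be stored in the leaves of balanced binary trees of height $O(\log(2n))$, in such a way that a split or a concatenation creates $O(\log(2n))$ new nodes and leaves all earlier trees intact.

Choose coordinates in which the vertices of $\cS$ have distinct \emph{times} $x_3$, and no face is parallel to the $x_2$-axis. A \emph{line} will mean a line parallel to the $x_2$-axis that meets no closed edge. The words \emph{below} and \emph{above} refer to $x_2$. A \emph{slab} is an open interval $I$ between two vertex times, which we identify with $\R^2\times I$. An element is \emph{active} in $I$ if it has a vertex in $I$, and $\alpha(I)$ denotes the number of active elements. The other elements that meet $I$ are said to \emph{span} $I$.

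A \emph{bundle} over $I$ is a nonempty set $A$ of elements spanning $I$ with two properties. It is connected through shared faces that meet $I$, and every line in $I$ meets the members of $A$ consecutively, if at all. A single spanning element is a bundle. A bundle over $I$ is a bundle over every smaller slab.

At time $t\in I$, the sections of the members of $A$ project onto an open interval $J_A(t)$ of the $x_1$-axis. A line in $I$ that meets $A$ enters it through one \emph{lower} face and leaves it through one \emph{upper} face. The section of such a face $f$ projects onto a nonempty open interval $J_f(t)$, whose endpoints are affine in $t\in I$. The intervals of the upper faces are disjoint and cover $J_A(t)$ up to finitely many points. By continuity, their order does not depend on $t$. Let $A^+$ be the list of upper faces in this order, and define $A^-$ in the same way for the lower faces.

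\begin{lemma}\label{lem:merge}
Suppose that the elements spanning $I$ are partitioned into more than $4\alpha(I)+1$ bundles. Then the union of some two of them is a bundle. Its two lists are obtained from theirs by boundedly many splits and concatenations.
\end{lemma}

\begin{proof}
Fix $t\in I$ that is not a vertex time. Form a directed graph whose nodes are the bundles and the active elements that meet the plane $x_3=t$. For these elements, define $J(t)$ by projection as before. Draw an arc $A\to A'$ if some line in this plane passes upwards directly from $A$ to $A'$. The underlying graph is connected, because $Q$ is convex.

The graph is acyclic. If the intervals of two nodes overlap, then one node is below the other on each line over the overlap. This order is locally constant in $x_1$, as one sees by comparing one member of each node whose open section lies over the given $x_1$. So it is constant on the overlap. Suppose that this relation has a cycle, and take a shortest one. Consider a node of it whose interval has the smallest right endpoint. A line just to the left of that endpoint meets this node and both of its neighbours in the cycle. So the node can be omitted, a contradiction.

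Call an arc $A\to A'$ \emph{essential} if there is no longer directed path from $A$ to $A'$. In a connected acyclic graph with at least two nodes, every node lies on an essential arc. An active element has at most four neighbours. Hence some essential arc $A\to A'$ joins two bundles.

Every line at time $t$ that meets both $A$ and $A'$ then passes directly from one to the other. Therefore
\[
 A^+=(E_1,F,E_2),\qquad (A')^-=(E_1',F,E_2'),
\]
where $F$ is a nonempty common sublist, and for $i=1,2$ at least one of $E_i$, $E_i'$ is empty. This statement about lists does not involve $t$. It implies that at \emph{every} time in $I$ the intervals of $F$ cover $J_A\cap J_{A'}$, up to finitely many points. So $A\cup A'$ is a bundle, with upper list $(E_1,(A')^+,E_2)$ and lower list $(E_1',A^-,E_2')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:locate}]
\textbf{Step 1: a hierarchy of bundles.}
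There are fewer than $4n$ minimal slabs. Make them the leaves of a tree of slabs of height $O(\ell)$, in which each inner node is split into between $2$ and $q$ children. The slabs on one level are disjoint, so their numbers $\alpha(I)$ sum to at most $4n$. No element spans the root.

For a child $I'$ of $I$, the \emph{initial} bundles are the final bundles of $I$, together with the single elements that are active in $I$ and span $I'$. They partition the elements spanning $I'$. Merge them by Lemma \ref{lem:merge} until at most $4\alpha(I')+1$ remain. These are the \emph{final} bundles of $I'$.

Each child of $I$ has at most $5\alpha(I)+1$ initial bundles. So there are $O(q\ell n)$ initial bundles and merges in total. All lists together are stored in $O(q\ell n\log(2n))$ tree nodes. A minimal slab has exactly one final bundle.

\textbf{Step 2: two decision diagrams.}
A decision diagram is a directed acyclic graph in which each nonterminal node has a binary test and two successors. In this step, $x\in Q$ lies on a line, on no face, and at no vertex time.

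Let $A$ be a bundle over a slab containing $x$. A binary search in $A^+$ compares $x_1$ with endpoints of intervals $J_f(x_3)$. Each tree node stores the left endpoint of the first interval in its right subtree. The search accepts if it finds $f$ with $x_1\in J_f(x_3)$ and $x$ is below $f$. The search in $A^-$ is the same, with ``above''. Both accept exactly if $x$ lies in a member of $A$. Every test is the sign of an affine function of $x$ that is determined by the node. These searches, together with the comparisons of $x_3$ with vertex times, form the \emph{inner} diagram. Its depth is $O(\log(2n))$.

The \emph{outer} diagram uses runs of the inner diagram as its tests. It first finds the minimal slab containing $x$, and hence a final bundle containing $x$. Given such a bundle, it finds the initial bundle containing $x$ as follows. The merges form a binary tree with the initial bundles as leaves. As long as at least two leaves are candidates, some node of this tree has between one third and two thirds of the candidates below it, and we test whether $x$ lies in the bundle of that node. This gives a decision tree of depth $O(\log(2n))$, whose size is linear in the number of leaves. The initial bundle found is either a single element, and we stop, or a final bundle of the parent slab, and we continue with its decision tree.

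The outer diagram has depth $O(\ell\log(2n))$. Both diagrams have at most $\nu=O(q\ell n\log(2n))$ nodes. Let $H$ be the union of the zero sets of all tests, the planes of all faces, the planes through edges parallel to the $x_2$-axis, and the planes of the vertex times.

\textbf{Step 3: simulation.}
Number the nodes of each diagram within $\{1,\dots,\nu\}$. Let terminal nodes be their own successors, with a constant test. Put $h:=\lfloor\log_2q\rfloor$.

One \emph{round} advances $h$ steps from a node $y$. For every binary word $w$ of length at most $h$, a lookup gives the node $y_w$ reached from $y$ along $w$. We evaluate in parallel the tests at the fewer than $q$ nodes $y_w$ with $|w|<h$. For $|w|=h$, let $e_w$ count the letters of $w$ that differ from the outcome of the test at the preceding node. It is an affine function of the outcomes, and vanishes for exactly one $w$. The new node is $\sum_{|w|=h}\rho(y_w-\nu e_w)$.

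For an inner test, scale its affine function $f$ so that $|f(x)|\ge1$ whenever $\operatorname{dist}(x,H)\ge\eta$. One lookup gives $f(x)$, and the outcome is $\rho(f(x))-\rho(f(x)-1)$. A run of the inner diagram thus takes $O(\ell)$ rounds, $O(q\ell)$ lookups and depth $O(\ell)$.

The outer diagram takes $O(\ell^2)$ rounds, each with at most $q$ parallel inner runs. Their starting nodes and the labels of terminal nodes are also obtained by lookups. In total we use depth $O(\ell^3)$ and $O(q^2\ell^3)$ lookups with at most $\nu$ keys each. Lemma \ref{lem:lookup} now gives \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fill}]
For convex $\Omega$ take $Q=\Omega$. Otherwise, fix a cube $Q\supset\overline\Omega$ and a triangulation $\cK$ of $\overline Q$ in which $\overline\Omega$ is a subcomplex. All simplices in this proof are relatively open. Define cells of two kinds. The first kind are the nonempty intersections of a subsimplex of the given mesh with a simplex of $\cK$. The second kind are the simplices of $\cK$ outside $\overline\Omega$.

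These cells are relatively open convex polytopes. They partition $\overline Q$, and the closure of each is a union of cells. In order of increasing dimension, cone the triangulated boundary of each cell from a point of the cell. This gives a mesh of $Q$ that refines the given mesh on $\overline\Omega$. Its simplices correspond to chains of cells.

A chain consists of cells of the first kind followed by cells of the second kind. There are $O(|\cK|N)$ chains of the first kind, since each such cell has boundedly many cells in its closure. The number of chains of the second kind depends only on $\cK$.
\end{proof}

\end{document}
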